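# Exponential Convergence for Constrained Distributed Optimization via a Time-Shift Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zeng, Liang and Hong showed that a distributed projected subgradient dynamics converges exponentially when the local objective functions are strongly convex. We give a simpler proof, which needs no optimality conditions and no prior knowledge of an equilibrium. One contraction inequality is used twice. Comparing a trajectory with its own time shift produces the equilibrium, and comparing it with that equilibrium gives the sharp rate. We also correct the penalty threshold under which the limit solves the original constrained problem.

## I. INTRODUCTION

In constrained distributed optimization, the agents of a network minimize a sum of private convex functions over an intersection of private convex sets. Nedić, Ozdaglar and Parrilo [2] treated this problem by projected subgradient iterations. Without set constraints, Zhang, You and Başar [3] interpreted coupling through the signs of relative states as an exact penalty method. Li, Zeng, Liang and Hong [1] combined sign coupling with projection onto tangent cones. Their main result [1, Theorem 2] is that the resulting differential inclusion converges exponentially for strongly convex, possibly non-smooth, objective functions.

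The proof in [1] has two independent parts. The non-smooth Karush–Kuhn–Tucker (KKT) theorem first turns a minimizer into an equilibrium. A Lyapunov estimate then controls the distance to that point. The shortest alternative we know rewrites the dynamics with normal cones and uses maximal monotone operators [4], [5]; see also [6] for single-valued projected systems. It has the same two parts, with the equilibrium supplied by the subdifferential sum rule or by Minty's theorem.

We observe that the second part makes the first unnecessary. The estimate holds between any two trajectories, and a time shift of a trajectory is again a trajectory. Hence the velocity tends to zero, and compactness yields an equilibrium. The devices themselves are classical: contraction and time shifts appear in [4] and [5, Lemma 5 and Proposition 8], and decay of the velocity is familiar for smooth contracting systems [7]. Our contributions are the following.

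a) We apply these devices directly to the projected dynamics and prove [1, Theorem 2] from the definitions, for every penalty factor. The proof uses no KKT theorem, maximal monotonicity, normal cones, invariance lemma or set-valued Lie derivative. Changing one step also gives the convergence theorem for merely convex functions [1, Theorem 1], without Barbalat's lemma.

b) We show that the exact penalty threshold of [1, Lemma 3] can fail when the local sets differ, and we give a valid one. This affects which problem the limit solves, but not the rate.

Section II fixes the background, and Section III states the problem and its penalized form. Section IV contains the convergence proofs. Section V gives two examples, and Section VI concludes.

**Notations:** The $l_1$-norm, Euclidean norm and inner product are $|\cdot|$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The closed ball with center $a$ and radius $r$ is $B(a;r)$. Bold letters denote stacked vectors, as in $\mathbf x=\mathrm{col}\{x_1,\dots,x_n\}$. Numbered statements of [1], [2] and [5] refer to their arXiv versions.

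## II. PRELIMINARIES

This section lists the elementary facts used below.

### A. Convex Analysis

Let $f$ be convex on an open convex set $U$. Then $f$ is continuous, and
$$\partial f(x)=\{\eta : f(y)\ge f(x)+\langle\eta,y-x\rangle\ \ \forall y\in U\}$$
is nonempty and convex for $x\in U$ [8, Theorems 10.1 and 23.4]. Adding two such inequalities shows that $\partial f$ is monotone: $\langle\eta-\eta',x-y\rangle\ge0$ for $\eta\in\partial f(x)$ and $\eta'\in\partial f(y)$.

The graph of $\partial f$ over a compact set $\Omega\subset U$ is compact. It is closed by continuity. To see that it is bounded, choose $\rho>0$ with $\Omega+B(0;\rho)\subset U$. For $\eta\ne0$, the choice $y=x+\rho\eta/\|\eta\|$ gives $\rho\|\eta\|\le2\max_{\Omega+B(0;\rho)}|f|$.

We write $\mathrm{Sgn}$ for the subdifferential of the $l_1$-norm, that is, the entrywise set-valued sign.

The projection onto a nonempty closed convex set $C$ is characterized by
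$$v=P_C(u)\iff v\in C\ \text{ and }\ \langle v-u,w-v\rangle\ge0\quad\forall w\in C.\tag{1}$$
For a closed convex set $\Omega$ and $x\in\Omega$, the tangent cone $\mathcal T_\Omega(x)$ is the closure of $\{\lambda(y-x):\lambda\ge0,\ y\in\Omega\}$. It is a convex cone, so it is closed under addition. For a product of sets, tangent cones and projections are computed factor by factor.

**Lemma 1.** *Let $x\in\Omega$ and $\mathcal T=\mathcal T_\Omega(x)$. If $v=P_{\mathcal T}(-g)$, then*
$$\langle v+g,y-x\rangle\ge0\quad\forall y\in\Omega.\tag{2}$$
*The converse holds if $v$ and $-v$ lie in $\mathcal T$, and in particular if $v=0$.*

*Proof.* For the first claim, take $w=v+(y-x)$ in (1). Conversely, (2) gives $\langle v+g,u\rangle\ge0$ for all $u\in\mathcal T$. Taking $u=w-v$ with $w\in\mathcal T$ verifies (1). ∎

### B. Graph Theory

The network is an undirected graph with node set $\mathcal V=\{1,\dots,n\}$. The neighbors of $i$ form the set $\mathcal N_i$, so $j\in\mathcal N_i$ exactly when $i\in\mathcal N_j$.

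### C. Differential Inclusion

Let $\mathcal F$ be a set-valued map defined on a closed set $\Omega$. A *solution* of $\dot x\in\mathcal F(x)$ is a locally absolutely continuous curve on $[0,\infty)$ that satisfies the inclusion almost everywhere. Such a curve lies in $\Omega$ at almost all times, and hence at all times by continuity. We call $t>0$ *regular* if $\dot x(t)$ exists and belongs to $\mathcal F(x(t))$. An *equilibrium point* is a point $x^*$ with $0\in\mathcal F(x^*)$, or equivalently a constant solution.

## III. FORMULATION AND REFORMULATION

We recall the setting of [1] and then relate the problem to its penalized form.

### A. Problem Formulation

Agent $i$ holds a function $f_i$ and a set $\Omega_i\subset\mathbb R^m$. The network is to solve
$$\min\ \sum_{i=1}^n f_i(z)\quad\text{s.t.}\quad z\in\bigcap_{i=1}^n\Omega_i.\tag{3}$$
The assumptions are those of [1].

**Assumption 1.** Each $\Omega_i$ is compact and convex, and the interiors of these sets have a common point. Each $f_i$ is convex on an open convex neighborhood of $\Omega_i$, on which $\partial f_i$ is taken.

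**Assumption 2.** For some $c>0$, each $f_i$ is $c$-Lipschitz on $\Omega_i$.

**Assumption 3.** The graph is connected.

**Assumption 4.** For some $\beta>0$ and every $i\in\mathcal V$,
$$\langle\eta-\eta',x-y\rangle\ge\beta\|x-y\|^2\quad\forall x,y\in\Omega_i,\ \eta\in\partial f_i(x),\ \eta'\in\partial f_i(y).$$

When Assumption 4 is not imposed, we set $\beta=0$. The inequality then holds by monotonicity.

### B. Reformulation

Put $\bar\Omega=\Omega_1\times\dots\times\Omega_n$ and $h(\mathbf x)=\frac12\sum_i\sum_{j\in\mathcal N_i}|x_i-x_j|$. For $K\ge0$, the penalized problem is
$$\min_{\mathbf x\in\bar\Omega}\ \mathcal L(\mathbf x),\qquad \mathcal L(\mathbf x)=\sum_{i=1}^n f_i(x_i)+Kh(\mathbf x).\tag{4}$$
Fix a ball $B(a;r)\subset\bigcap_i\Omega_i$ with $r>0$, and let $D$ bound the diameters of the sets $\Omega_i$. The next lemma serves only to interpret the limit. The convergence proofs do not use it.

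**Lemma 2.** *Let Assumptions 1–3 hold and let $K>ncD/r$. Then the optimal solutions to (4) are exactly the vectors $\mathrm{col}\{z,\dots,z\}$ with $z$ optimal for (3). If all the sets $\Omega_i$ coincide, $K>nc$ suffices.*

*Proof.* On consensus vectors, (4) reduces to (3). It is therefore enough to show that every other $\mathbf x\in\bar\Omega$ is strictly worse than some feasible consensus vector.

Let $\delta=h(\mathbf x)$. By connectivity, $\delta>0$ and $\|x_1-x_i\|\le\delta$ for all $i$. Hence $b_i=a+\frac r\delta(x_1-x_i)\in\Omega_i$, and
$$z:=\frac{rx_1+\delta a}{r+\delta}=\frac{rx_i+\delta b_i}{r+\delta}\in\Omega_i,\qquad\|z-x_i\|\le\frac{\delta D}{r}$$
for every $i$. Therefore
$$\sum_i f_i(z)\le\sum_i f_i(x_i)+\frac{ncD}{r}\,\delta<\mathcal L(\mathbf x).$$
If the sets coincide, take $z=x_1$ and use $\|z-x_i\|\le\delta$ instead. ∎

**Remark 1.** The construction of $z$ follows [2, Lemma 2]. In [1, Lemma 3], the threshold $K>nc$ is asserted for arbitrary local sets. The argument there compares $\mathbf x$ with the average of the $x_i$, which may be infeasible, and Example 2 shows that the assertion can fail. Kundu, Bach and Bhattacharyya [9] noted a similar dependence on geometry for distance penalties.

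## IV. MAIN RESULTS

We state the algorithm and then analyze its convergence and its rate. Throughout, $K\ge0$ is arbitrary.

### A. Distributed Continuous-Time Projected Algorithm

For $\mathbf x\in\bar\Omega$, let $S(\mathbf x)$ be the set of vectors $\mathbf g=\mathrm{col}\{g_1,\dots,g_n\}$ with
$$g_i=\eta_i+K\sum_{j\in\mathcal N_i}\xi_{ij},\qquad\eta_i\in\partial f_i(x_i),\qquad\xi_{ij}=-\xi_{ji}\in\mathrm{Sgn}(x_i-x_j).\tag{5}$$
In the algorithm of [1], agent $i$ moves according to $\dot x_i=P_{\mathcal T_{\Omega_i}(x_i)}(-g_i)$. In stacked form,
$$\dot{\mathbf x}\in P_{\mathcal T_{\bar\Omega}(\mathbf x)}[-S(\mathbf x)],\qquad\mathbf x(0)\in\bar\Omega.\tag{6}$$
A solution exists from every initial state. This standard fact is quoted from [10] in [1], and the Appendix proves it for completeness.

**Remark 2.** The relation $\xi_{ij}=-\xi_{ji}$ is implicit in [1]. There the agent equations are introduced as the components of the projected flow of $-\partial\mathcal L$, and each edge term of $\mathcal L$ contributes opposite vectors at its two ends. Without this relation the theorem would be false; see Example 1.

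By Lemma 1, at each regular time of a solution there is $\mathbf g(t)\in S(\mathbf x(t))$ such that
$$\langle\dot{\mathbf x}(t)+\mathbf g(t),\ \mathbf y-\mathbf x(t)\rangle\ge0\quad\forall\mathbf y\in\bar\Omega.\tag{7}$$
We use (7) only pointwise, so $\mathbf g(\cdot)$ need not be measurable.

**Lemma 3.** *Under Assumption 1, the graph of $S$ is compact. For $\mathbf x,\mathbf y\in\bar\Omega$, $\mathbf g\in S(\mathbf x)$ and $\mathbf g'\in S(\mathbf y)$,*
$$\langle\mathbf g-\mathbf g',\mathbf x-\mathbf y\rangle\ge\beta\|\mathbf x-\mathbf y\|^2,\tag{8}$$
$$\mathcal L(\mathbf y)\ge\mathcal L(\mathbf x)+\langle\mathbf g,\mathbf y-\mathbf x\rangle.\tag{9}$$

*Proof.* By Section II-A, the triples $(\mathbf x,\eta,\xi)$ allowed in (5) form a compact set. The graph of $S$ is a linear image of this set. Since $\xi_{ij}=-\xi_{ji}$, every vector $\mathbf u$ satisfies
$$\langle\mathbf g,\mathbf u\rangle=\sum_i\langle\eta_i,u_i\rangle+\frac K2\sum_i\sum_{j\in\mathcal N_i}\langle\xi_{ij},u_i-u_j\rangle.$$
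With $\mathbf u=\mathbf x-\mathbf y$, (8) follows term by term from the definition of $\beta$ and the monotonicity of $\mathrm{Sgn}$. With $\mathbf u=\mathbf y-\mathbf x$, (9) follows term by term from the definition of a subgradient. ∎

### B. Convergence Analysis

Both theorems rest on the following lemma.

**Lemma 4.** *Let Assumption 1 hold, and let $\mathbf x(\cdot)$ be a solution of (6).*

*(i) For every solution $\mathbf y(\cdot)$, the function $e^{\beta t}\|\mathbf x(t)-\mathbf y(t)\|$ is non-increasing.*

*(ii) If $\dot{\mathbf x}(t_k)\to0$ along some sequence of regular times, then $\mathbf x(t)$ converges to an equilibrium point that is optimal for (4).*

*Proof.* (i) Write (7) for each solution, with the other as test point, and add. If $\mathbf g$ and $\mathbf g'$ are the corresponding selections, then (8) gives, almost everywhere,
$$\frac12\frac{d}{dt}\|\mathbf x-\mathbf y\|^2\le-\langle\mathbf g-\mathbf g',\mathbf x-\mathbf y\rangle\le-\beta\|\mathbf x-\mathbf y\|^2.$$
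So the locally absolutely continuous function $e^{2\beta t}\|\mathbf x-\mathbf y\|^2$ is non-increasing.

(ii) By compactness, a subsequence of $(\mathbf x(t_k),\mathbf g(t_k))$ converges to some $(\mathbf x^*,\mathbf g^*)$ with $\mathbf g^*\in S(\mathbf x^*)$. In the limit, (7) becomes
$$\langle\mathbf g^*,\mathbf y-\mathbf x^*\rangle\ge0\quad\forall\mathbf y\in\bar\Omega.$$
Thus $\mathbf x^*$ is an equilibrium point by Lemma 1 with $v=0$, and it is optimal by (9). By (i), $\|\mathbf x(t)-\mathbf x^*\|$ is non-increasing. Its infimum is zero, so it tends to zero. ∎

We first recover [1, Theorem 1], a finite-dimensional case of Bruck's theorem [11]. The descent estimate in the proof is classical [5, Proposition 21]. The rate analysis does not depend on this result.

**Theorem 1.** *Under Assumptions 1 and 2, every solution of (6) converges to an equilibrium point that is optimal for (4).*

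*Proof.* Since $\mathcal L$ is Lipschitz on $\bar\Omega$, the function $W(t)=\mathcal L(\mathbf x(t))$ is bounded and locally absolutely continuous. At a regular time $t$, apply (9) and (7) with $\mathbf y=\mathbf x(t-\tau)$, where $0<\tau<t$:
$$W(t)-W(t-\tau)\le-\langle\dot{\mathbf x}(t),\mathbf x(t)-\mathbf x(t-\tau)\rangle.$$
Hence $\dot W\le-\|\dot{\mathbf x}\|^2$ almost everywhere. As $W$ is bounded, the speed cannot stay bounded away from zero at regular times, and Lemma 4(ii) applies. ∎

### C. Convergence Rate Analysis

The next theorem contains the main result of [1].

**Theorem 2.** *Under Assumptions 1 and 4, dynamics (6) has exactly one equilibrium point $\mathbf x^*$. This point is optimal for (4), and every solution satisfies*
$$\|\mathbf x(t)-\mathbf x^*\|\le e^{-\beta t}\|\mathbf x(0)-\mathbf x^*\|\quad\forall t\ge0.\tag{10}$$

*Proof.* Take any solution $\mathbf x(\cdot)$. For $\tau>0$, the shift $\mathbf x(\cdot+\tau)$ is also a solution. By Lemma 4(i), for regular times $s\le t$,
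$$\|\mathbf x(t+\tau)-\mathbf x(t)\|\le e^{-\beta(t-s)}\|\mathbf x(s+\tau)-\mathbf x(s)\|.$$
Dividing by $\tau$ and letting $\tau\downarrow0$ gives $\|\dot{\mathbf x}(t)\|\le e^{-\beta(t-s)}\|\dot{\mathbf x}(s)\|$. This tends to zero as $t\to\infty$, so Lemma 4(ii) yields an optimal equilibrium point $\mathbf x^*$.

Applying Lemma 4(i) to an arbitrary solution and the constant solution $\mathbf x^*$ gives (10). Any equilibrium point is a constant solution, so (10) forces it to equal $\mathbf x^*$. ∎

If Assumptions 2 and 3 also hold and $K$ is as in Lemma 2, then $\mathbf x^*=\mathrm{col}\{z^*,\dots,z^*\}$ with $z^*$ optimal for (3). Every agent then converges to $z^*$ at the rate $e^{-\beta t}$.

**Remark 3.** The computation in Lemma 4(i) is common to this proof and the earlier ones. The saving is that the same computation also supplies the equilibrium, so no theorem on necessary conditions for optimality is needed. Indeed, the derivation of (10) never uses $\mathcal L$. Optimality is read off afterwards from (9).

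**Remark 4.** The bound written in [1] corresponds to $e^{-\beta t/2}$ in (10). The difference comes only from a factor of two dropped in the last step there.

## V. EXAMPLES

Two explicit examples show the limits of the statements above.

**Example 1.** Take a connected graph with $n\ge2$, and let $\Omega_i=[-1,1]$ and $f_i(x)=\frac\beta2x^2$. For any $z\in[-1,1]$, the curves $x_i(t)=e^{-\beta t}z$ solve (6) with $\xi_{ij}=0$. Equality holds in (10), so the rate is sharp.

Now let $K\ge\beta$, and suppose that the two ends of an edge could select their signs independently. At the consensus state $x_i=z$, agent $i$ could take $\xi_{ij}=-\beta z/(Kd_i)$, where $d_i$ is its degree, and obtain $g_i=0$. Every consensus state would then be an equilibrium point. The antisymmetry in (5) therefore cannot be omitted.

**Example 2.** Take two agents joined by an edge. For $0<\varepsilon<1$, let
$$\Omega_1=\{(p,q)\in[-1,1]^2:q\ge\varepsilon p\},\qquad\Omega_2=\{(p,q)\in[-1,1]^2:q\le-\varepsilon p\},$$
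and $f_1(p,q)=f_2(p,q)=\frac12\big((p-1)^2+q^2\big)$. Both sets contain $B((-\frac12,0);\frac\varepsilon3)$, and Assumptions 1–4 hold with $c=\sqrt5$ and $\beta=1$.

Every point of $\Omega_1\cap\Omega_2$ has $p\le0$, so $\mathcal L\ge1$ at all feasible consensus vectors. However, the feasible pair $x_1=(1,\varepsilon)$, $x_2=(1,-\varepsilon)$ has $\mathcal L=\varepsilon^2+2K\varepsilon$. For $K=5>nc$ and $\varepsilon=1/20$, this value is $0.5025$. Thus (6) converges exponentially to a state at which the agents disagree.

In this family, exactness requires $K\ge(1-\varepsilon^2)/(2\varepsilon)$, while $n$ and $c$ are fixed and one may take $D=2\sqrt2$ and $r=\varepsilon/3$. The order $1/r$ in Lemma 2 is therefore necessary in general.

## VI. CONCLUSION

The exponential convergence theorem of [1] was derived from one contraction inequality and a compactness argument, with the equilibrium obtained from the trajectory itself. Replacing the time shift by a descent estimate covered the merely convex case. A corrected penalty threshold ensured that the limit solves the original problem.

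## APPENDIX: EXISTENCE OF SOLUTIONS

We use the standard projected Euler construction; compare [10] and Moreau's catching-up scheme [12]. Let Assumption 1 hold. The values of $S$ are nonempty and convex, and by Lemma 3 their elements have norm at most some $M$.

Given $\mathbf x^0\in\bar\Omega$ and $\alpha>0$, choose $\mathbf g^k\in S(\mathbf x^k)$ and set
$$\mathbf x^{k+1}=P_{\bar\Omega}(\mathbf x^k-\alpha\mathbf g^k),\qquad\mathbf v^k=(\mathbf x^{k+1}-\mathbf x^k)/\alpha.$$
By (1),
$$\langle\mathbf v^k+\mathbf g^k,\mathbf y-\mathbf x^{k+1}\rangle\ge0\quad\forall\mathbf y\in\bar\Omega.\tag{11}$$
Taking $\mathbf y=\mathbf x^k$ gives $\|\mathbf v^k\|\le M$. The piecewise linear curves with $\mathbf x_\alpha(k\alpha)=\mathbf x^k$ are thus $M$-Lipschitz and lie in $\bar\Omega$. By the Arzelà–Ascoli theorem, they converge locally uniformly to a Lipschitz curve $\mathbf x(\cdot)$ along some sequence $\alpha\to0$. We restrict $\alpha$ to this sequence.

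Fix $t>0$ at which $\mathbf x(\cdot)$ is differentiable, and define
$$C=\{\mathbf v:\ \exists\,\mathbf g\in S(\mathbf x(t))\text{ such that }\langle\mathbf v+\mathbf g,\mathbf y-\mathbf x(t)\rangle\ge0\ \ \forall\mathbf y\in\bar\Omega\}.$$
This set is closed and convex, since $S(\mathbf x(t))$ is compact and convex. If $\alpha\to0$ and $k\alpha\to t$, then $\mathbf x^k$ and $\mathbf x^{k+1}$ tend to $\mathbf x(t)$. By (11) and compactness of the graph of $S$, every cluster point of the bounded vectors $\mathbf v^k$ then lies in $C$.

Consequently, for each $\epsilon>0$ there is $\delta>0$ such that $\mathbf v^k\in C+B(0;\epsilon)$ whenever $\alpha\le\delta$ and $|k\alpha-t|\le\delta$. For $\alpha,\tau\in(0,\delta]$, the quotient $(\mathbf x_\alpha(t+\tau)-\mathbf x_\alpha(t))/\tau$ is a convex combination of such vectors. It therefore lies in the closed convex set $C+B(0;\epsilon)$. Letting $\alpha$, $\tau$ and $\epsilon$ tend to zero, in this order, gives $\dot{\mathbf x}(t)\in C$.

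Finally, $\pm\dot{\mathbf x}(t)=\lim_{\tau\downarrow0}(\mathbf x(t\pm\tau)-\mathbf x(t))/\tau$ both lie in $\mathcal T_{\bar\Omega}(\mathbf x(t))$. The converse part of Lemma 1 shows that (6) holds at $t$, and hence almost everywhere. ∎
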